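\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\Pro}{\mathbb P}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator*{\kmax}{k-max}
\DeclareMathOperator*{\ave}{Ave}
\DeclareMathOperator{\rk}{rk}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Order statistics over small permutation groups]{Averages of order statistics over small permutation groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small a transitive permutation group of degree $n$ can be if it satisfies the Kwapie\'n--Sch\"utt inequality for order statistics of matrices with a bounded constant. The known sufficient condition, approximate pairwise independence, forces the order to be at least $cn^2$. We show that for every $\varepsilon>0$ there is an $m$ such that, for all primes $p$, the affine group of the field with $n=p^m$ elements has a subgroup of order at most $n^{1+\varepsilon}$ satisfying the inequality with a constant depending only on $\varepsilon$. On the other hand, the constant is unbounded along every sequence of groups of order $n^{1+o(1)}$. The main tool is a projection theorem over prime fields: for a polynomial family of linear maps, the least average size of the image of a set of given cardinality is determined by the behavior of subspaces, up to a factor depending only on the dimensions and the degree.
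\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}\label{sec:intro}

In \cite{KS1,KS2}, S.~Kwapie\'n and C.~Sch\"utt compared the average of $\max_i|a_{ig(i)}|$ over all permutations $g$ with the largest entries of the matrix $a$, and used this to study symmetric subspaces of $L_1$. In \cite{LPP1,LPP2}, R.~Lechner, M.~Passenbrunner and J.~Prochno considered sums of order statistics and averages over more general families of maps. We are concerned with families that are groups.

Let $G$ be a transitive group of permutations of a set $I$ with $n$ elements. For $a\in\R^{I\times I}$, let $s(1)\geq\dots\geq s(n^2)$ be the absolute values of its entries. We write $\kmax$ for the $k$-th largest value and denote by $\kappa(G)$ the least $\kappa$ such that, for all $a$ and all integers $1\leq\ell\leq n$,
\begin{equation}\label{eq:KS}
\frac1{\kappa n}\sum_{j=1}^{\ell n}s(j)\leq\ave_{g\in G}\sum_{k=1}^{\ell}\kmax_{i\in I}|a_{ig(i)}|\leq\frac1n\sum_{j=1}^{\ell n}s(j).
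\end{equation}
The right inequality only needs transitivity. By \cite[Corollary 1.2]{LPP2}, we have $\kappa(G)\leq48(1+2C_G)^2$ whenever
\begin{equation}\label{eq:pair}
\Pro\big(g(i_1)=j_1,\ g(i_2)=j_2\big)\leq C_G/n^2\qquad\text{for all }(i_1,j_1)\neq(i_2,j_2).
\end{equation}
It is shown in \cite[Section 5]{LPP2} that \eqref{eq:pair} requires at least $n^2/C_G$ maps, and that the maps $x\mapsto\lambda x+b$ of the finite field $\F_n$ attain this bound. Those with $\lambda\neq0$ form the affine group, which satisfies \eqref{eq:pair} with $C_G\leq2$.

The affine group is thus essentially minimal for the hypothesis \eqref{eq:pair}. Is it also minimal, among groups, for the conclusion \eqref{eq:KS}? We have not found this question in the literature. Inequality \eqref{eq:KS} is an expansion property (see Lemma~\ref{lem:sets}), for which one would ordinarily choose the maps at random. A group does not leave this freedom, and we shall see that the group law is a real obstruction. Nevertheless, the answer is negative, even for subgroups of the affine group. Let $\Phi_m$ be the $m$-th cyclotomic polynomial and $\varphi(m)$ its degree. Our main result reads as follows.

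\begin{thm}\label{thm:main}
Let $m\geq2$, let $p$ be a prime and $n=p^m$. Let $G$ consist of the maps $x\mapsto\lambda x+b$ of $\F_n$ with $b,\lambda\in\F_n$ and $\lambda^{(p-1)\Phi_m(p)}=1$. Then
\[
|G|=n(p-1)\Phi_m(p)\leq n^{1+(2\varphi(m)+1)/m}\qquad\text{and}\qquad\kappa(G)\leq m^{20m^2}.
\]
\end{thm}

Since $\liminf_m\varphi(m)/m=0$, this gives groups of order at most $n^{1+\varepsilon}$ whose constant depends only on $\varepsilon$. For these groups, the constant in \eqref{eq:pair} is at least $n^{1-\varepsilon}$. A second construction has a much better dependence on $\varepsilon$.

\begin{thm}\label{thm:forms}
Let $m\geq2$, let $p$ be a prime, and let $V$ be the space of homogeneous polynomials of degree $m-1$ in two variables over $\F_p$, so that $n=|V|=p^m$. Let $G$ consist of the maps $f\mapsto f\circ\gamma+b$ of $V$ with $\gamma\in GL_2(\F_p)$ and $b\in V$. Then
\[
|G|\leq n^{1+4/m}\qquad\text{and}\qquad\kappa(G)\leq m^{40m}.
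\]
\end{thm}

In the opposite direction, we prove a bound that holds for all groups.

\begin{thm}\label{thm:lower}
Let $G$ be a transitive group of degree $n$, and put $h=|G|/n$ and $\kappa=\kappa(G)$.
\begin{enumerate}[(i)]
\item We have $n\leq(2h+4\kappa)^{2\kappa}$.
\item If $G$ has a transitive abelian normal subgroup, then $n\leq(h+8\kappa^2)^{2\log_2(4\kappa)}$.
\end{enumerate}
\end{thm}

Let $K(\varepsilon)$ be the infimum of all $K$ for which there are transitive groups of arbitrarily large degree $n$ with $|G|\leq n^{1+\varepsilon}$ and $\kappa(G)\leq K$. Define $K_{\mathrm{ab}}(\varepsilon)$ in the same way, using only groups with a transitive abelian normal subgroup. Taking $m=\lceil4/\varepsilon\rceil$ in Theorem~\ref{thm:forms} and letting $n\to\infty$ in Theorem~\ref{thm:lower}, we obtain the following.

\begin{cor}\label{cor:K}
For $0<\varepsilon\leq1$,
\[
\frac1{2\varepsilon}\leq K(\varepsilon)\leq K_{\mathrm{ab}}(\varepsilon)\leq(5/\varepsilon)^{200/\varepsilon}\qquad\text{and}\qquad K_{\mathrm{ab}}(\varepsilon)\geq\tfrac14\,2^{1/(2\varepsilon)}.
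\]
\end{cor}

Hence a bounded constant is compatible with order $n^{1+\varepsilon}$ for each fixed $\varepsilon>0$, but not with order $n^{1+o(1)}$. Moreover, $\log K_{\mathrm{ab}}(\varepsilon)$ is determined up to a factor $O(\log(1/\varepsilon))$ as $\varepsilon\to0$. We do not know the true growth of $K(\varepsilon)$, and our constructions say nothing about prime degrees $n$.

The second moment argument of \cite{LPP1,LPP2} is not available for such small groups. We replace it by a projection theorem. Let $\pi_t$ be an $m\times k$ matrix whose entries are polynomials over $\F_p$ in $t=(t_1,\dots,t_\nu)$. For a subspace $U\subset\F_p^k$, let $\rk_\pi(U)$ be the dimension of the span of $\{\pi_tu:u\in U\}$ over the field $\F_p(t)$ of rational functions. Put
\[
\rho(j)=\min\{\rk_\pi(U):U\subset\F_p^k,\ \dim U=j\},\qquad j=0,\dots,k,
\]
and extend $\rho$ to $[0,k]$ by linear interpolation.

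\begin{thm}\label{thm:projection}
Let $p$ be a prime and let the entries of $\pi_t$ have total degree at most $d$. Then, for all integers $1\leq N\leq p^k$,
\[
c\,p^{\rho(\log_pN)}\leq\min_{A\subset\F_p^k,\ |A|=N}\ \ave_{t\in\F_p^\nu}|\pi_t(A)|\leq2\,p^{\rho(\log_pN)},
\]
where $c>0$ depends only on $k,m,\nu,d$.
\end{thm}

Restricted families of projections in $\R^k$ are studied, for example, in \cite{FO,GGW}. Over $\F_p$, C.~Chen \cite{Ch} obtained projection theorems for random families of about $p^\alpha$ maps, $\alpha>\min\{m,k-m\}$, and for two one-parameter families whose kernels are lines. Further families are treated by Fourier methods in \cite{HHHKP}. For the maps $(x,y)\mapsto y-\lambda x$ on $\F_n^2$, which occur in Theorem~\ref{thm:main}, B.~Lund and A.~Potukuchi \cite{LuP} proved expansion for sets of size up to $cn$ using $O(\sqrt n\log n)$ slopes $\lambda$. Their slopes are chosen at random and have no group structure.

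The results closest to Theorem~\ref{thm:projection} are those of J.~Ellenberg and M.~Hablicsek \cite{ElH} on unions of lines in $\F_p^3$, and of I.~Kalev and A.~Ta-Shma \cite{KT}. The latter treat the particular family $f\mapsto(f(t),f'(t),\dots,f^{(m-1)}(t))$, for which they get far better constants than ours. Our proof begins as theirs does, with interpolation in the manner of \cite{Dv,GUV} and a passage to a suitable derivative. They then use uniqueness for a differential equation, which has no counterpart for a general family. Instead, we show that a bounded number of tangency conditions leaves only boundedly many simple solutions. Tangency conditions of bounded order appear in the flecnode arguments of \cite{GK,ElH}, and Wronskians are used to control subspaces in \cite{GKo}.

Section~\ref{sec:prel} translates \eqref{eq:KS} into a statement about sets and collects the algebraic tools. Theorem~\ref{thm:projection} is proved in Section~\ref{sec:projection}, Theorems~\ref{thm:main} and~\ref{thm:forms} in Section~\ref{sec:groups}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. In Section~\ref{sec:orlicz} we apply the results to averages of Orlicz norms.

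\section{Notation and preliminaries}\label{sec:prel}

All averages and probabilities are taken with respect to normalized counting measures. We identify a permutation $g$ with its graph in $I\times I$ and write
\[
P_G(A)=\Pro(g\cap A\neq\emptyset),\qquad A\subset I\times I.
\]
As in \cite{LPP1,LPP2}, it suffices to consider matrices with entries $0$ and $1$.

\begin{lemma}\label{lem:sets}
Let $G$ be transitive. Then the right inequality in \eqref{eq:KS} holds, and $\kappa(G)$ is the least $\kappa$ such that
\begin{equation}\label{eq:sets}
P_G(A)\geq\frac{\min\{|A|,n\}}{\kappa n}\qquad\text{for all }A\subset I\times I.
\end{equation}
Moreover, $1\leq\kappa(G)\leq n$, and $\kappa(G')\leq\kappa(G)$ for every permutation group $G'\supset G$ on $I$.
\end{lemma}

\begin{proof}
With $A_u=\{(i,j):|a_{ij}|>u\}$, we have
\begin{align*}
\sum_{k=1}^\ell\kmax_{i\in I}|a_{ig(i)}|&=\int_0^\infty\min\{|g\cap A_u|,\ell\}\dif u,\\
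\sum_{j=1}^{\ell n}s(j)&=\int_0^\infty\min\{|A_u|,\ell n\}\dif u.
\end{align*}
Transitivity gives $\ave_g|g\cap A|=|A|/n$, and the right inequality follows.

Assume \eqref{eq:sets}. Given $A$, choose disjoint subsets $A^1,\dots,A^\ell$ of $A$, each with at most $n$ elements, whose union has $\min\{|A|,\ell n\}$ elements. Then
\[
\ave_g\min\{|g\cap A|,\ell\}\geq\sum_{i=1}^\ell P_G(A^i)\geq\frac{\min\{|A|,\ell n\}}{\kappa n},
\]
and integration yields the left inequality in \eqref{eq:KS}. Conversely, \eqref{eq:sets} is the case of \eqref{eq:KS} in which $\ell=1$ and $a$ is the indicator of $A$.

Since $P_G(A)\geq1/n$ for $A\neq\emptyset$, with equality for singletons, we have $1\leq\kappa(G)\leq n$. Finally, $g'g$ meets $A$ if and only if $g$ meets $\{(i,j):(i,g'(j))\in A\}$, a set of the same size. Thus \eqref{eq:sets} passes to every coset $g'G$, and hence to $G'$.
\end{proof}

We need three classical facts.

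\begin{lemma}[Wronskian]\label{lem:wronski}
Let $\F$ be a field of characteristic $p>\Delta$, and let $W\subset\F[t]$ be a space of dimension $w$ consisting of polynomials of degree at most $\Delta$. Then, for all but at most $w\Delta$ points $\tau\in\F$, no non-zero element of $W$ is divisible by $(t-\tau)^w$.
\end{lemma}

\begin{proof}
We may assume $w\geq1$. Take a basis of monic polynomials of degrees $d_1<\dots<d_w$. Its Wronskian has degree at most $w\Delta$ and leading coefficient $\prod_{i<j}(d_j-d_i)\neq0$. It vanishes at $\tau$ whenever a non-zero element of $W$ is divisible by $(t-\tau)^w$.
\end{proof}

\begin{lemma}[B\'ezout]\label{lem:bezout}
A finite system of polynomials of degree at most $k$ in $k$ variables over $\F_p$ has at most $k^k$ common zeros in $\F_p^k$ at which its Jacobian matrix has rank $k$.
\end{lemma}

\begin{proof}
Over the algebraic closure, $k$ generic linear combinations of the polynomials have a non-zero Jacobian determinant at each of these finitely many points. The points are therefore isolated zeros of $k$ polynomials in $k$ variables. By B\'ezout's theorem \cite[Example 12.3.1]{Fu}, their number is at most the product of the degrees.
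\end{proof}

\begin{lemma}[Moore, see {\cite[Lemma 3.51]{LN}}]\label{lem:moore}
If $x_1,\dots,x_r\in\F_{p^m}$ are linearly independent over $\F_p$, then the matrix $(x_l^{p^i})_{0\leq i<r,\,1\leq l\leq r}$ is invertible.
\end{lemma}

\section{Proof of the projection theorem}\label{sec:projection}

We call an $m\times k$ polynomial matrix $\pi_t$ with $1\leq m\leq k$ \emph{non-degenerate} if
\[
\rk_\pi(U)=\min\{\dim U,m\}\qquad\text{for all subspaces }U\subset\F_p^k.
\]
Equivalently, $\det(\pi_tu_1,\dots,\pi_tu_m)$ is a non-zero polynomial whenever $u_1,\dots,u_m\in\F_p^k$ are linearly independent. This is a form of the lossless rank condensers that go back to \cite{GR}. Note that only subspaces defined over $\F_p$ are tested. Throughout this section, $d\geq1$.

\subsection{Families with one parameter}

\begin{proposition}\label{prop:one}
Let $\pi_t$ be non-degenerate, with entries in $\F_p[t]$ of degree at most $d$. Then, for all $E\subset\F_p$ and $A\subset\F_p^k$,
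\[
\sum_{\tau\in E}|\pi_\tau(A)|\geq(12k^2d)^{-(k+1)}\,|E|\min\{|A|,|E|^m\}.
\]
\end{proposition}

\begin{proof}
We may assume that $A$ and $E$ are not empty. Put
\[
L=|E|,\qquad D=\Big\lfloor\frac L{12k^2d}\Big\rfloor,\qquad T=\{(\tau,\pi_\tau a):\tau\in E,\ a\in A\}.
\]
The sum to be estimated is $|T|$. If $|T|\geq(D+1)^{m+1}$, we are done. So let $|T|<(D+1)^{m+1}$. Then $D\geq1$, and there is a non-zero polynomial $Q\in\F_p[t,z_1,\dots,z_m]$, of degree at most $D$ in each variable, that vanishes on $T$. Give $t$ the weight $1$ and each $z_j$ the weight $d$. The weighted degree of $Q$ is then at most
\[
\Delta:=2kdD\leq\frac L{6k}<p.
\]

\emph{Step 1: choice of a derivative.} For $a\in A$ and $\beta\in\{0,\dots,D\}^m$, let
\[
q_{a,\beta}(t)=(\partial_z^\beta Q)(t,\pi_ta).
\]
These polynomials have degree at most $\Delta<L$. Since $q_{a,0}$ vanishes on $E$, it is the zero polynomial. As $D<p$, Taylor's formula gives
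\[
0\neq Q(t,\pi_ta+z)=\sum_\beta q_{a,\beta}(t)\frac{z^\beta}{\beta!}.
\]
Hence there is a lexicographically first index $\beta(a)$ with $q_{a,\beta(a)}\neq0$, and $\beta(a)\neq0$.

For each $\beta\neq0$, let $\beta^-$ be obtained by lowering the first non-zero coordinate of $\beta$ by one, and set $R_\beta=\partial_z^{\beta^-}Q$. Since $\beta^-$ precedes $\beta$, we have the following in $\F_p[t]$ and $\F_p[t]^m$, respectively:
\begin{equation}\label{eq:R}
R_{\beta(a)}(t,\pi_ta)=0,\qquad v_a(t):=(\nabla_zR_{\beta(a)})(t,\pi_ta)\neq0.
\end{equation}

\emph{Step 2: regular parameters.} For $a\in A$, consider the $\F_p$-linear map
\[
\Lambda_a:\F_p^k\to\F_p[t],\qquad\Lambda_au=\langle v_a(t),\pi_tu\rangle,
\]
and let $U_a$ be its kernel. The coordinates of $v_a$ have degree at most $\Delta-d$, so $\deg\Lambda_au\leq\Delta$. The vectors $\pi_tu$, $u\in U_a$, lie in a hyperplane of $\F_p(t)^m$, because $v_a\neq0$. Thus $\rk_\pi(U_a)<m$, and non-degeneracy implies $\rk_\pi(U_a)=\dim U_a$.

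We say that $\tau\in E$ is \emph{regular for $a$} if
\begin{enumerate}[(a)]
\item $q_{a,\beta(a)}(\tau)\neq0$,
\item $\pi_\tau$ is injective on $U_a$,
\item no non-zero polynomial in the range of $\Lambda_a$ is divisible by $(t-\tau)^k$.
\end{enumerate}
Condition (a) fails for at most $\Delta$ values of $\tau$. Condition (b) can only fail at the zeros of a non-zero minor, whose degree is at most $md\leq\Delta$. By Lemma~\ref{lem:wronski}, condition (c) fails for at most $k\Delta$ values. Since $(k+2)\Delta\leq3k\Delta\leq L/2$, at least $L/2$ parameters are regular for $a$.

\emph{Step 3: the fibers.} Fix $(\tau,\zeta)\in T$, and let $A'$ be the set of all $a\in A$ such that $\pi_\tau a=\zeta$ and $\tau$ is regular for $a$. We claim that $|A'|\leq k^k$.

For $a\in A'$, we have $q_{a,\beta}(\tau)=(\partial_z^\beta Q)(\tau,\zeta)$ for all $\beta$. By (a), $\beta(a)$ is the first index for which this value is non-zero. Therefore $R=R_{\beta(a)}$ is the same for all $a\in A'$. With variables $x=(x_1,\dots,x_k)$ and $\sigma$, expand
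\begin{equation}\label{eq:jets}
R\big(\tau+\sigma,\ \zeta+(\pi_{\tau+\sigma}-\pi_\tau)x\big)=\sum_{i\geq0}F_i(x)\sigma^i.
\end{equation}
All entries of $\pi_{\tau+\sigma}-\pi_\tau$ are divisible by $\sigma$. Consequently $\deg F_i\leq i$, however large the degree of $R$ may be. By \eqref{eq:R}, every $a\in A'$ solves the system
\begin{equation}\label{eq:system}
\pi_\tau x=\zeta,\qquad F_0(x)=\dots=F_{k-1}(x)=0.
\end{equation}

Let $u\in\F_p^k$ lie in the kernel of the Jacobian matrix of \eqref{eq:system} at $a\in A'$. Then $\pi_\tau u=0$, and differentiating \eqref{eq:jets} at $x=a$ in the direction $u$ gives
\[
(\Lambda_au)(\tau+\sigma)=\sum_{i\geq0}\langle\nabla F_i(a),u\rangle\,\sigma^i.
\]
The right-hand side is divisible by $\sigma^k$. By (c) we get $u\in U_a$, and by (b) we get $u=0$. So the Jacobian matrix has rank $k$ at every point of $A'$, and the claim follows from Lemma~\ref{lem:bezout}.

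Counting the pairs $(a,\tau)$ with $\tau$ regular for $a$, we conclude that $|A|L/2\leq k^k|T|$. This implies the assertion.
\end{proof}

\subsection{Reduction to one parameter}

\begin{proposition}\label{prop:several}
Let $\pi_t$ be non-degenerate, with entries in $\F_p[t_1,\dots,t_\nu]$ of total degree at most $d$. Let $E\subset\F_p^\nu$ have cardinality $\eta p^\nu>0$. Then, for all $A\subset\F_p^k$,
\[
\ave_{t\in E}|\pi_t(A)|\geq c\,\eta^m\min\{|A|,p^m\},
\]
where $1/c=\big(12k^2d(md+1)^{\nu-1}\big)^{k+1}$.
\end{proposition}

\begin{proof}
Put $e=md+1$ and $\Gamma(u)=(u,u^e,\dots,u^{e^{\nu-1}})$. The substitution $t=\Gamma(u)$ sends distinct monomials of total degree at most $md$ to distinct powers of $u$. Hence, if $P\neq0$ has total degree at most $md$ and $w\in\F_p^\nu$, then $P(w+\Gamma(u))\neq0$ in $\F_p[u]$. Applying this to the determinants in the definition of non-degeneracy, we see that $u\mapsto\pi_{w+\Gamma(u)}$ is non-degenerate for every $w$. Its entries have degree at most $de^{\nu-1}$.

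Let $E_w=\{u\in\F_p:w+\Gamma(u)\in E\}$. Proposition~\ref{prop:one} yields
\[
\frac1p\sum_{u\in E_w}|\pi_{w+\Gamma(u)}(A)|\geq c\Big(\frac{|E_w|}p\Big)^{m+1}\min\{|A|,p^m\}.
\]
Now average over $w\in\F_p^\nu$. The left-hand side becomes $\eta\ave_{t\in E}|\pi_t(A)|$. Since $\ave_w|E_w|=\eta p$, Jensen's inequality completes the proof.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:projection}]
Adding a vector to a subspace raises $\rk_\pi$ by $0$ or $1$. It follows that $\rho(j+1)-\rho(j)\in\{0,1\}$. We first show that, for $0\leq j\leq k$,
\begin{equation}\label{eq:defect}
\ave_t|\pi_t(A)|\geq c\,p^{\rho(j)-j}\min\{|A|,p^j\}.
\end{equation}
This is trivial for $j=0$. For $j\geq1$, put $r=\rho(j)$. Let $Y$ and $Z$ be matrices of new parameters, of sizes $r\times m$ and $(j-r)\times k$, and define
\[
\widetilde\pi_{t,Y,Z}\,x=(Y\pi_tx,\,Zx).
\]
This $j\times k$ family is non-degenerate. Indeed, let $\dim U=j$ and extend scalars to the algebraic closure. We can choose $t$ such that $\pi_t$ has rank at least $r$ on $U$, then $Y$ such that $Y\pi_t$ has rank $r$ on $U$, and then $Z$ injective on the $(j-r)$-dimensional kernel of $Y\pi_t|_U$. Since $|\widetilde\pi_{t,Y,Z}(A)|\leq p^{j-r}|\pi_t(A)|$, Proposition~\ref{prop:several} with $\eta=1$ gives \eqref{eq:defect}.

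Now let $p^j\leq N\leq p^{j+1}$ with $0\leq j<k$. Note that $\dim\pi_t(U)\leq\rk_\pi(U)$ for all $t\in\F_p^\nu$.

If $\rho(j+1)=\rho(j)$, then $p^{\rho(\log_pN)}=p^{\rho(j)}$, and the lower estimate is \eqref{eq:defect}. For the upper estimate, choose $A$ inside a subspace that attains $\rho(j+1)$.

If $\rho(j+1)=\rho(j)+1$, then $p^{\rho(\log_pN)}=Np^{\rho(j)-j}$, and the lower estimate is \eqref{eq:defect} with $j+1$ in place of $j$. For the upper estimate, choose $A$ inside a union of $\lceil Np^{-j}\rceil\leq2Np^{-j}$ cosets of a subspace that attains $\rho(j)$.
\end{proof}

\section{Two families of small groups}\label{sec:groups}

Let $V=\F_p^m$ and $n=p^m$. For a subgroup $H$ of $GL(V)$, we write $V\rtimes H$ for the group of all maps $x\mapsto\lambda x+b$ with $\lambda\in H$ and $b\in V$. The next lemma reduces the estimation of its constant to linear algebra.

\begin{lemma}\label{lem:criterion}
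Let $\lambda(t)$ be an $m\times m$ matrix of homogeneous polynomials of degree $d\geq1$ in $\F_p[t_1,\dots,t_\nu]$. Let $E\subset\F_p^\nu$ have at least $\eta p^\nu>0$ elements, and suppose that $\lambda(t)$ is uniformly distributed on $H$ when $t$ is uniformly distributed on $E$. Assume that
\begin{equation}\label{eq:transversal}
\det\big(\lambda(t)x_1,\dots,\lambda(t)x_r,z_1,\dots,z_{m-r}\big)\neq0\qquad\text{in }\F_p[t]
\end{equation}
whenever $0\leq r\leq m$ and each of the systems $x_1,\dots,x_r$ and $z_1,\dots,z_{m-r}$ is linearly independent in $V$. Then
\[
\kappa(V\rtimes H)\leq\eta^{-m}\big(48m^2d(md+1)^{\nu-1}\big)^{2m+1}.
\]
\end{lemma}

\begin{proof}
Define $\pi_t(x,y)=y-\lambda(t)x$ on $V\times V$. The graph of $x\mapsto\lambda(t)x+b$ meets $A$ exactly when $b\in\pi_t(A)$. Therefore
\[
P_{V\rtimes H}(A)=\frac1n\ave_{t\in E}|\pi_t(A)|.
\]
Every $m$-dimensional subspace $U\subset V\times V$ has a basis
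\[
(x_1,y_1),\dots,(x_r,y_r),\ (0,z_1),\dots,(0,z_{m-r})
\]
in which $x_1,\dots,x_r$ are linearly independent. Up to sign, \eqref{eq:transversal} is the homogeneous part of degree $rd$ of the determinant of $\pi_t$ on this basis. So $\pi_t$ is non-degenerate, and we may apply Proposition~\ref{prop:several} with $k=2m$, followed by Lemma~\ref{lem:sets}.
\end{proof}

\subsection{Subgroups of the affine group}

We expand the determinant \eqref{eq:transversal} in terms of the Galois conjugates of the multiplier. The term indexed by an interval is non-zero by Moore's lemma. It cannot cancel, because an arc of roots of unity is determined by its length and its sum.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $(p-1)\Phi_m(p)$ divides $n-1$, the admissible multipliers form a subgroup of $\F_n^*$ of exactly this order. Also $\Phi_m(p)\leq(p+1)^{\varphi(m)}\leq p^{2\varphi(m)}$. This proves the statement on $|G|$.

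For $j\in\Z/m\Z$, let
\[
e_j=m+\sum_\xi\xi^{-j},
\]
where $\xi$ runs over the primitive complex $m$-th roots of unity. These are positive integers. Put $e(X)=\sum_{j=0}^{m-1}e_jX^j$. Then $e(1)=m^2$, $e(\xi)=m$ at the primitive $m$-th roots of unity, and $e$ vanishes at all other $m$-th roots of unity. Hence $X^m-1$ divides $(X-1)\Phi_m(X)e(X)$ in $\Z[X]$. It follows that
\[
H=\{w^{e(p)}:w\in\F_n^*\}
\]
consists of admissible multipliers. By Lemma~\ref{lem:sets}, it is enough to estimate $\kappa(\F_n\rtimes H)$.

Fix a basis $\theta_1,\dots,\theta_m$ of $\F_n$ over $\F_p$. For $i\in\Z/m\Z$, define in $\F_n[t_1,\dots,t_m]$
\[
L_i(t)=\sum_{l=1}^m\theta_l^{p^i}t_l,\qquad\lambda_i(t)=\prod_{j\in\Z/m\Z}L_{i+j}(t)^{e_j}.
\]
By Lemma~\ref{lem:moore}, the linear forms $L_i$ are linearly independent, so distinct monomials in them are linearly independent. The polynomial $\lambda_i$ arises from $\lambda_0$ by raising the coefficients to the power $p^i$.

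Let $\lambda(t)$ be the matrix of multiplication by $\lambda_0(t)$ in the basis $(\theta_l)$. Its entries lie in $\F_p[t]$ and are homogeneous of degree $m^2$. For $t\in\F_p^m$, we have $\lambda_0(t)=L_0(t)^{e(p)}$. Thus $\lambda(t)$ is uniformly distributed on $H$ when $t$ ranges over $E=\F_p^m\setminus\{0\}$.

We verify \eqref{eq:transversal}. Multiply the matrix in \eqref{eq:transversal} from the left by the invertible matrix $(\theta_l^{p^i})_{i,l}$. Its $i$-th row, $0\leq i<m$, becomes
\[
\big(\lambda_i(t)x_1^{p^i},\dots,\lambda_i(t)x_r^{p^i},\ z_1^{p^i},\dots,z_{m-r}^{p^i}\big).
\]
Laplace expansion along the first $r$ columns shows that the determinant equals
\begin{equation}\label{eq:laplace}
\sum_{|J|=r}\pm\det\big(x_l^{p^i}\big)_{i\in J,\,l}\ \det\big(z_l^{p^i}\big)_{i\notin J,\,l}\ \prod_{i\in J}\lambda_i(t),
\end{equation}
where $J\subset\{0,\dots,m-1\}$. For $J_0=\{0,\dots,r-1\}$, both determinants are non-zero by Lemma~\ref{lem:moore}, applied to the elements $x_l$ and to the elements $z_l^{p^r}$. It remains to show that no other $J$ produces the same monomial in $L_0,\dots,L_{m-1}$. We may assume $0<r<m$.

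Suppose that $\prod_{i\in J}\lambda_i=\prod_{i\in J_0}\lambda_i$ and $|J|=r$. Comparing exponents gives
\[
\sum_{i\in J}e_{l-i}=\sum_{i\in J_0}e_{l-i}\qquad\text{for all }l\in\Z/m\Z.
\]
Let $\xi=\exp(2\pi\sqrt{-1}/m)$. We multiply by $\xi^l$, sum over $l$, and divide by $e(\xi)=m$. This yields $\sum_{i\in J}\xi^i=\sum_{i\in J_0}\xi^i$. After a rotation, the real parts give
\[
\sum_{i\in J}\cos\frac{2\pi(i-\frac{r-1}2)}m=\sum_{i\in J_0}\cos\frac{2\pi(i-\frac{r-1}2)}m.
\]
Modulo $m$, the distance from $i$ to $(r-1)/2$ is at most $(r-1)/2$ for $i\in J_0$, and at least $(r+1)/2$ for $i\notin J_0$. So every cosine with $i\in J_0$ is strictly larger than every cosine with $i\notin J_0$. This forces $J=J_0$, and \eqref{eq:laplace} is not zero.

Lemma~\ref{lem:criterion} with $\nu=m$, $d=m^2$ and $\eta=1/2$ now gives
\[
\kappa(G)\leq2^m\big(48m^4(m^3+1)^{m-1}\big)^{2m+1}\leq2^m\big(m^{7m}\big)^{2m+1}\leq m^{20m^2}.\qedhere
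\]
\end{proof}

\subsection{Groups acting on binary forms}

Here \eqref{eq:transversal} follows from a degeneration argument that is familiar from Schubert calculus on rational curves, cf.\ \cite{EiH}.

\begin{proof}[Proof of Theorem~\ref{thm:forms}]
Clearly $|G|\leq p^4n$. If $p<m$, then $\kappa(G)\leq n\leq m^m$. So let $p\geq m$. For a $2\times2$ matrix $\gamma$, put $\lambda(\gamma)f=f\circ\gamma$. The entries of $\lambda(\gamma)$ are homogeneous of degree $m-1$ in the four entries of $\gamma$. The set $E=GL_2(\F_p)$ has density $(1-p^{-1})(1-p^{-2})\geq3/8$ in $\F_p^4$, and $\lambda$ maps its uniform distribution to that of the group $\lambda(E)$.

To verify \eqref{eq:transversal}, we work over the algebraic closure of $\F_p$. It suffices to find, for given spaces of forms $B$ and $C$ of dimensions $r$ and $m-r$, a matrix $\gamma$ such that $B\circ\gamma$ and $C$ are complementary. We may assume $0<r<m$.

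Apply Lemma~\ref{lem:wronski} to the polynomials $f(X,1)$ with $f\in B$ and with $f\in C$. There is a $\tau$ such that no non-zero form in $B$ is divisible by $(X-\tau Y)^r$, and no non-zero form in $C$ is divisible by $(X-\tau Y)^{m-r}$. After a linear change of variables, we may take $\tau=0$. Then $B$ has a basis $f_0,\dots,f_{r-1}$ with
\[
f_i(X,Y)\equiv X^iY^{m-1-i}\pmod{X^r}.
\]
The forms $\delta^{-i}f_i(\delta Y,X)$ are polynomials in $\delta$, and at $\delta=0$ they equal $X^{m-1-i}Y^i$. These values span the space of multiples of $X^{m-r}$, which is complementary to $C$. The corresponding determinant is thus a non-zero polynomial in $\delta$. Hence $\gamma(X,Y)=(\delta Y,X)$ has the required property for some $\delta\neq0$.

Lemma~\ref{lem:criterion} with $\nu=4$, $d=m-1$ and $\eta=3/8$ yields
\[
\kappa(G)\leq(8/3)^m(48m^9)^{2m+1}\leq m^{40m}.\qedhere
\]
\end{proof}

\section{Lower bounds for the order of a group}\label{sec:lower}

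The obstruction comes from the group law: a path of length $r$ can be cut in $r+1$ places, and a sum of $2r$ distinct terms can be halved in $\binom{2r}r$ ways.

Fix $o\in I$. Its stabilizer has order $h$, so the orbits of the stabilizer have at most $h$ elements. Adding orbits one at a time, we find for every real $1<u\leq n$ a set $X\ni o$ that is invariant under the stabilizer and satisfies
\begin{equation}\label{eq:X}
u\leq|X|<u+h.
\end{equation}
Draw an arrow from $g(o)$ to $g(x)$ for all $g\in G$ and $x\in X$. This gives a $G$-invariant directed graph of out-degree $|X|$ with a loop at each vertex. Let $B_j$ be the set of points that can be reached from $o$ in $j$ steps, and $B_j'$ the set of points from which $o$ can be reached in $j$ steps. Both sequences are increasing. By transitivity and double counting,
\[
|B_j|=|B'_j|=:b_j,\qquad b_1=|X|,\qquad b_{i+j}\leq b_ib_j.
\]

If $g(x)=y$ with $x\in B_i'$ and $y\in B_j$, then there is a path of length $i+j$ from $o$ via $y=g(x)$ to $g(o)$. Hence
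\begin{equation}\label{eq:path}
g\cap(B_i'\times B_j)\neq\emptyset\quad\Longrightarrow\quad g(o)\in B_{i+j}.
\end{equation}
The last event has probability $b_{i+j}/n$. Applying \eqref{eq:sets} to $B_i'\times B_j$, we obtain
\begin{equation}\label{eq:growth}
b_ib_j\leq\kappa\,b_{i+j}\qquad\text{whenever }|X|^{i+j}\leq n.
\end{equation}

\subsection{Arbitrary transitive groups}

\begin{proof}[Proof of Theorem~\ref{thm:lower} (i)]
Let $r=\lfloor2\kappa\rfloor$ and assume that $n>(2h+4\kappa)^r$. Choose $X$ as in \eqref{eq:X} with $u=2\kappa$, so that $(2|X|)^r\leq n$. By \eqref{eq:growth}, we have $b_j\geq2b_{j-1}$ for $1\leq j\leq r$. The disjoint sets $S_0=\{o\}$ and $S_j=B_j'\setminus B_{j-1}'$ therefore satisfy $|S_j|\geq b_j/2$. Consider
\[
A=\bigcup_{j=0}^rS_j\times B_{r-j}.
\]
Then $|A|\leq(r+1)|X|^r\leq n$ and
\[
|A|\geq\frac12\sum_{j=0}^rb_jb_{r-j}\geq\frac{r+1}2\,b_r.
\]
On the other hand, $P_G(A)\leq b_r/n$ by \eqref{eq:path}. Now \eqref{eq:sets} gives $\kappa\geq(r+1)/2$, contrary to the choice of $r$.
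\end{proof}

\subsection{Groups with a transitive abelian normal subgroup}

We use lexicographically minimal representations in sumsets, a device that appears in \cite{NR,EM}.

\begin{proof}[Proof of Theorem~\ref{thm:lower} (ii)]
A transitive abelian group is regular. We may thus identify $I$ with the abelian normal subgroup, written additively, in such a way that $o=0$ and the stabilizer acts by automorphisms. Then $B_j$ is the $j$-fold sumset $X+\dots+X$.

Let $r=\lfloor\log_2(4\kappa)\rfloor$, so that $2^r>2\kappa$ and $2\leq r\leq2\kappa$. Assume that $n>(h+8\kappa^2)^{2r}$, and choose $X$ as in \eqref{eq:X} with $u=4r\kappa$. Then $|X|^{2r}\leq n$, and \eqref{eq:growth} gives
\begin{equation}\label{eq:abelian}
4r\,b_{2r-1}\leq b_{2r}\qquad\text{and}\qquad b_r^2\leq\kappa\,b_{2r}.
\end{equation}

Order $X$ arbitrarily. A vector $\alpha\in\N_0^X$ has \emph{length} $\sum_x\alpha_x$ and \emph{value} $\sum_x\alpha_xx$. Call it \emph{minimal} if it is lexicographically first among all vectors of the same length and value. There are exactly $b_j$ minimal vectors of length $j$. The lexicographic order is invariant under translations, so every vector that lies coordinatewise below a minimal vector is minimal.

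A minimal vector of length $2r$ with a coordinate larger than $1$ arises from a minimal vector of length $2r-1$ by raising one of its non-zero coordinates. By \eqref{eq:abelian}, there are at most $(2r-1)b_{2r-1}\leq b_{2r}/2$ such vectors. So at least $b_{2r}/2$ minimal vectors of length $2r$ have all coordinates in $\{0,1\}$. Each of these is, in $\binom{2r}r$ ways, the sum of an ordered pair of minimal vectors of length $r$. Consequently,
\[
\frac12\binom{2r}rb_{2r}\leq b_r^2\leq\kappa\,b_{2r}.
\]
This implies $2^r\leq\binom{2r}r\leq2\kappa$, a contradiction.
\end{proof}

\section{An application to Orlicz norms}\label{sec:orlicz}

Let $M:[0,\infty)\to[0,\infty)$ be convex and non-constant with $M(0)=0$. For $x\in\R^n$, put
\[
\|x\|_M=\inf\Big\{u>0:\sum_{i=1}^nM(|x_i|/u)\leq1\Big\}.
\]
The passage from order statistics to such norms is a standard argument, cf.\ \cite{KS2,LPP1}. We include it to show that it needs only \eqref{eq:KS}, and not \eqref{eq:pair}.

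\begin{proposition}\label{prop:orlicz}
Let $G$ be transitive on $I$ and $a\in\R^{I\times I}$. Define $v\in\R^n$ by $v_k=\frac1n\sum_{j=(k-1)n+1}^{kn}s(j)$. Then
\[
\frac1{\kappa(G)}\|v\|_M\leq\ave_{g\in G}\big\|(a_{ig(i)})_{i\in I}\big\|_M\leq3\|v\|_M.
\]
\end{proposition}

\begin{proof}
Let $w_k=\ave_g\kmax_i|a_{ig(i)}|$. Both $v$ and $w$ are non-negative and decreasing. By \eqref{eq:KS}, the partial sums of $v$ are dominated by those of $\kappa(G)w$. Since the norm is symmetric, $\|v\|_M\leq\kappa(G)\|w\|_M$, and the lower estimate follows from the triangle inequality.

For the upper estimate, assume $\|v\|_M=1$. Write $a=a'+a''$, where $a'$ consists of $n$ entries of largest absolute value. Then
\[
\ave_g\|(a'_{ig(i)})_i\|_M\leq v_1\|(1,0,\dots,0)\|_M\leq1.
\]
Convexity gives $\|x\|_M\leq1+\sum_iM(|x_i|)$. Since $s(j)\leq v_k$ for $j>kn$, we obtain
\[
\ave_g\|(a''_{ig(i)})_i\|_M\leq1+\frac1n\sum_{j>n}M(s(j))\leq1+\sum_{k=1}^{n-1}M(v_k)\leq2.\qedhere
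\]
\end{proof}

For the groups of Theorems~\ref{thm:main} and~\ref{thm:forms}, the average of any Orlicz norm is therefore equivalent to its average over the full symmetric group, with constants depending only on $m$. For $M(t)=t^2$, this is the property of the affine maps on which the embedding theorem of \cite{LPP2} rests, now for groups of order at most $n^{1+\varepsilon}$. We claim no new bound for embedding dimensions, where linear bounds are known by non-explicit methods \cite{RR}.

\end{document}
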